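# Invariance Hints and the VC Dimension: A Direct Count

Claude

*Autonomous unpublished manuscript*

## Abstract

An invariance hint is a pair of inputs on which an unknown function is known to take the same value. Fyfe showed that if a class of Boolean functions has finite VC dimension $d$, then the VC dimension of its hint errors is at most about $4.7d$. Herbster, Rubenstein and Townsend later obtained $4.55d$. Both proofs rest on Sauer's lemma and an estimate for sums of binomial coefficients. We prove the bound $4.5d$ by one dimension count, which quotes neither result. Changing a single number in the proof gives $4.41d$. We also give a short proof of Fyfe's strict inequality between the two Boolean growth functions.

# Chapter 1. Introduction

Suppose a network is being taught to recognize the handwritten digit seven. Testing it on a drawing requires someone to supply the right answer. A cheaper test is to show it a drawing and a slightly shifted copy, and check that its two answers agree. Such a pair is a *hint*, in the sense of Abu-Mostafa [1].

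A network might pass many of these tests and still fail on new pairs. The number of hints needed to make this unlikely is governed by a VC dimension, that of the functions recording which tests each network fails. The main result of Fyfe's thesis [5, Chapter 4] is that, for Boolean networks, this dimension is at most about 4.7 times the VC dimension of the networks themselves.

The earlier proofs treat $n$ hints as $2n$ unrelated points, and count everything the networks can do on those points. We keep the pairs together and count only the outcomes of the tests. This makes the argument more direct, and it also lowers the constant.

## 1. Outline

Chapter 2 reviews the earlier proofs. In chapter 3 we prove the main result, theorem 3.1, and then Fyfe's other comparisons between networks and hints. Chapter 4 treats his comparison of the two errors used in learning. Together these cover the bound $4.7d$ and both of the numbered theorems proved in the thesis. The proofs are independent of one another.

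## 2. Notation

Let $G$ be a nonempty class of functions on a set $X$. An *invariant* is a partition $X=\bigcup_\beta X_\beta$, and a *hint* is a pair $(x,x')$ of points in the same part. The error of $g\in G$ on this hint is
$$h_g(x,x')=\bigl(g(x)-g(x')\bigr)^2 .$$

For a sequence $\mathbf x=(x_1,\dots,x_n)$, in which points may repeat, we call $g(\mathbf x)=(g(x_1),\dots,g(x_n))$ a *pattern*. For $n$ hints $(x_i,x_i')$, we call the vector $h_g(\mathbf x,\mathbf x')$ with entries $h_g(x_i,x_i')$ an *error vector*.

When the functions are Boolean, we regard their values as elements of the two-element field $\mathbf F_2$. Then
$$h_g(x,x')=g(x)+g(x').$$
In this case the growth function $m(n)$ is the largest number of patterns on $n$ points, and $m_I(n)$ is the largest number of error vectors on $n$ hints. The VC dimension $d$ is the largest $n$ with $m(n)=2^n$. The VC dimension $d_I$ of the hint errors is the largest $n$ with $m_I(n)=2^n$.

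# Chapter 2. The VC Dimension

Fyfe [5] bounds $d_I$ through the chain
$$m_I(n)\le m(2n)\le\sum_{k=0}^{d}\binom{2n}{k}.$$
The first inequality holds because the pattern on the $2n$ points determines the error vector. The second is Sauer's lemma [10]. He then bounds the sum by a single term, applies Stirling's approximation, and solves a transcendental inequality numerically.

Herbster, Rubenstein and Townsend [8] consider the same question for similarity labels. They use the same chain, bound the sum by means of the binary entropy function, and reach $d_I\le4.55d$. Theirs is the simplest earlier proof we know. The chain can give little more: for large $d$ and $n=\lfloor4.54d\rfloor$ the sum exceeds $2^n$, since the binary entropy of $1/9.08$ exceeds $1/2$. Abu-Mostafa [2] also studies the VC dimension of a hint.

We borrow a device from the linear-algebraic proofs of Sauer's lemma, due to Frankl and Pach [4], Gurvits [6] and Smolensky [11]; see also [9]. A missing pattern allows a monomial to be replaced by monomials of lower degree. Polynomial methods have also been applied to many-valued classes [6, 7], where sums like ours appear, and to symmetric differences of members of a class [3].

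What we add is the observation that hints need only those monomials that use *at most one point from each pair*. We have not found this observation, or the resulting bound, in the literature. With it, the whole proof is about as long as a proof of Sauer's lemma alone.

# Chapter 3. Invariance Hints

## 1. Boolean-Valued Functions

**Theorem 3.1.** *Let $G$ be a class of Boolean functions of finite VC dimension $d$. For every invariant and every $n$,*
$$m_I(n)\le\sum_{k=0}^{d}2^k\binom nk,\qquad\text{and consequently}\qquad d_I\le4.5\,d .$$

**Proof.** Fix $n$ hints, and define functions $u_i,v_i\colon G\to\mathbf F_2$ by $u_i(g)=g(x_i)$ and $v_i(g)=g(x_i')$. By a *monomial* we mean a product that takes, for each $i$, one of the factors $1,u_i,v_i$. Its degree is the number of $u$'s and $v$'s taken, so there are $2^k\binom nk$ monomials of degree $k$. Let $V$ be the space of functions on $G$ spanned by the monomials.

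*There are at most $\dim V$ error vectors.* The function
$$\prod_{i=1}^n(1+b_i+u_i+v_i)$$
equals 1 at $g$ exactly when $g$ has error vector $\mathbf b$. Multiplying out shows that it lies in $V$. As $\mathbf b$ runs over the error vectors that occur, these functions are nonzero and have disjoint supports. Hence they are linearly independent.

*The monomials of degree at most $d$ span $V$.* Let $z_1\cdots z_k$ be a monomial of degree $k>d$. Some pattern $\mathbf c$ fails to occur on the corresponding $k$ points, so
$$\prod_{j=1}^k(1+c_j+z_j)=0\quad\text{on }G.$$
Multiplying out expresses $z_1\cdots z_k$ as a sum of monomials of lower degree. Induction on the degree proves the claim, and with it the first inequality.

Finally, $2^k\le 8^d\,4^{-k}$ for $k\le d$, and $(5/4)^3<2$. The binomial theorem therefore gives
$$m_I(n)\le 8^d\,(5/4)^n\le 2^{3d+n/3}.$$
If $m_I(n)=2^n$, then $n\le3d+n/3$, that is, $n\le4.5d$. $\square$

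The number 8 was chosen to keep the arithmetic easy. Using $2^k\le7^d(2/7)^k$ instead gives $m_I(n)\le7^d(9/7)^n$, and so
$$d_I\le\frac{\log7}{\log(14/9)}\,d\le4.41\,d .$$

We turn next to a direct comparison of the growth functions, for which $d$ need not be finite. Fyfe's proof exchanges a point of $\mathbf x$ for a point of $\mathbf x'$, and finds a suitable point by repeated halving. The search can be avoided by exchanging the two points of a single hint.

**Theorem 3.2 (Fyfe [5, Theorem 4.1]).** *Let $G$ be a class of Boolean functions. For every invariant, if $m(n)>1$ then $m_I(n)<m(n)^2$.*

**Proof.** Write $m=m(n)$, and suppose some $n$ hints have at least $m^2$ error vectors. Let $A$ and $B$ be the sets of patterns on $\mathbf x$ and on $\mathbf x'$. Each has at most $m$ elements, and every error vector is a sum $\mathbf a+\mathbf b$ with $\mathbf a\in A$ and $\mathbf b\in B$. It follows that $|A|=|B|=m$, that every pair $(\mathbf a,\mathbf b)$ is realized by some $g$, and that the $m^2$ sums are distinct.

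Since $m>1$, the patterns in $B$ take both values at some coordinate $j$. Then two patterns in $A$ differ only at $j$. Otherwise $\mathbf x$ would still have $m$ patterns after $x_j$ was deleted, and inserting $x_j'$ would give $2m$ patterns on $n$ points.

In particular, the patterns in $A$ take both values at $j$. By symmetry, two patterns in $B$ differ only at $j$. Calling these two pairs $\mathbf a,\tilde{\mathbf a}$ and $\mathbf b,\tilde{\mathbf b}$, we have $\mathbf a+\mathbf b=\tilde{\mathbf a}+\tilde{\mathbf b}$. This contradicts the distinctness of the sums. $\square$

## 2. Real-Valued Functions

For real values, counting is replaced by covering. Let $\mathscr N(\epsilon,\mathbf x)$ be the size of a smallest $\epsilon$-net, in the maximum norm, for the patterns on $\mathbf x$. Define $\mathscr N_I(\epsilon,\mathbf x,\mathbf x')$ in the same way for the error vectors, and write $\mathbf{xx}'$ for the concatenated sequence. The following is Fyfe's argument [5, Chapter 4, §2], with a factorization in place of his expansion. It lowers his constant from 12 to 8.

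**Theorem 3.3.** *If the functions in $G$ take values in $[-1,1]$, then for any $n$ hints and any $\epsilon>0$,*
$$\mathscr N_I(8\epsilon,\mathbf x,\mathbf x')\le\mathscr N(\epsilon,\mathbf{xx}')\le\mathscr N(\epsilon,\mathbf x)\,\mathscr N(\epsilon,\mathbf x').$$

**Proof.** Take an $\epsilon$-net for the patterns on $\mathbf{xx}'$. Truncating its coordinates to $[-1,1]$ leaves it an $\epsilon$-net. If $s,t\in[-2,2]$ and $|s-t|\le2\epsilon$, then $|s^2-t^2|=|s+t|\,|s-t|\le8\epsilon$. So the squared differences of paired coordinates form an $8\epsilon$-net for the error vectors. The second inequality holds because a product of $\epsilon$-nets is an $\epsilon$-net. $\square$

Suppose the hints are drawn independently, with $x_i$ and $x_i'$ each having distribution $P$, and that the covering numbers are measurable. Taking logarithms and expectations gives
$$E\log\mathscr N_I(8\epsilon,\mathbf x,\mathbf x')\le2\,E\log\mathscr N(\epsilon,\mathbf x).$$
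If the right side is $o(n)$ for every $\epsilon>0$, then so is the left. Thus the entropy condition for uniform convergence [12] passes from the networks to the hint errors. We average over the two halves separately because the $2n$ points of $\mathbf{xx}'$ need not be independent.

## 3. An Example

The count in theorem 3.1 is attained when $d=1$ and $n\ge3$. Let $X$ consist of $2n$ points, with parts $\{x_i,x_i'\}$ indexed modulo $n$. Let $G$ consist of the indicator functions of the sets
$$\emptyset,\qquad\{x_i\},\qquad\{x_i,x'_{i+1}\}\qquad(i=1,\dots,n).$$
Two distinct points can both receive the value 1 only if they are $x_i$ and $x'_{i+1}$, and the second never receives it without the first. Hence $d=1$. In terms of the unit vectors $\mathbf e_i$, the error vectors are $\mathbf 0$, $\mathbf e_i$ and $\mathbf e_i+\mathbf e_{i+1}$. These $2n+1$ vectors are distinct.

# Chapter 4. Learning

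Hints help in learning because a network close to the target must nearly satisfy the invariant. To state this, draw $x$ from a distribution $P$, and let $X_\beta$ be the part containing it. Then draw $x'$ from the conditional distribution $P(\cdot\mid X_\beta)$, which we assume exists, as in [5]. Given $\beta$, the points $x$ and $x'$ are independent and identically distributed. For a target function $f$, put
$$I(g)=E\bigl(g(x)-f(x)\bigr)^2,\qquad I_I(g)=E\bigl(g(x)-g(x')\bigr)^2 .$$
Fyfe compares these by expanding both integrals. The calculation reduces to the standard formula for the variance in terms of two independent copies.

**Theorem 4.1 (Fyfe [5, Theorem 5.1]).** *Let $f$ and $g$ be real-valued and square integrable, with $f$ constant on each part. Then $I_I(g)\le2I(g)$. In particular, $I(g)<\epsilon$ implies $I_I(g)<2\epsilon$.*

**Proof.** Let $r=g-f$. Since $f(x)=f(x')$,
$$I_I(g)=E\bigl(r(x)-r(x')\bigr)^2=2\,E\operatorname{Var}\bigl(r(x)\mid\beta\bigr)\le2\,E\bigl[r(x)^2\bigr]=2I(g).\qquad\square$$

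# Chapter 5. Conclusions

Over $\mathbf F_2$, the error on a hint is linear in the two outputs. The indicator of an error vector therefore expands into monomials that use at most one point from each pair. Reducing the degree only deletes factors, so it preserves this property. These two facts bound the VC dimension of the hint errors for every Boolean class and every invariant.

## 1. Further Study

We have not determined the best constant $C$ for which $d_I\le Cd$ always holds. Herbster, Rubenstein and Townsend [8] conjectured that it is 2, but Fyfe [5, Table 4.1] lists a class with $d=2$ that produces all 32 error vectors on five hints. The constant therefore lies between 2.5 and 4.41. We also do not know whether the count in theorem 3.1 is attained for each $d\ge2$ and all large $n$.
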